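\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Rel}{\mathcal{R}}
\newcommand{\kR}{k_\mathcal{R}}
\newcommand{\ks}{k_\mathrm{s}}
\newcommand{\zs}{z_\mathrm{s}}
\newcommand{\zb}{z_\mathrm{b}}
\newcommand{\zh}{z_\mathrm{h}}
\newcommand{\sat}{\mathrm{sat}}

\begin{document}

\title{On the Open-Loop Travel Limit of Reluctance Actuators Under Unipolar Voltage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under constant voltage, an unsaturated reluctance actuator is stable over only one third of its equivalent air gap. This paper determines how much further it can be taken, without feedback, by a voltage that varies in time but never changes sign. The model has a linear spring, viscous damping, and a reluctance that is affine in the gap. Without saturation, the answer is one half. Every contact-free motion that stays beyond one half is unstable, whatever the waveform, the size of the oscillations, and the parameter values. Conversely, if the damping is positive and the electrical time constant is small enough, pulse-width modulation holds the armature near any position short of one half. Under the same two conditions, saturation removes the limit: pulses stabilize every position whose holding flux is below the saturation flux. An explicit limit remains when the peak flux is bounded.
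\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{elays}, solenoid valves, and other single-coil reluctance actuators are often powered through a switch that can connect and disconnect the supply but cannot reverse it. Such a driver is inexpensive and can produce many different waveforms. It is therefore natural to ask at which positions it can hold the armature when nothing is measured.

The difficulty is that the magnetic attraction grows as the gap closes, and eventually does so faster than the spring force. Ramirez-Laboreo, Sagues, Moya-Lasheras, and Serrano-Seco~\cite{source} analyzed this effect for constant voltages, building on the model of~\cite{model}. They found the position $\zb$ at which the stable branch of equilibria ends, and concluded that smaller gaps require feedback. Without saturation, $\zb$ corresponds to a deflection of one third of the equivalent gap. Their conclusion is correct if the armature must be exactly at rest, since this forces the voltage to be constant. It leaves open what can be achieved if some ripple is tolerated.

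Most related work concerns electrostatic actuators, which obey the same one-third rule~\cite{nathanson} and, with a series resistor, the same equations~\cite{zhu}. Their range has been extended by changing the drive circuit, e.g., through charge control~\cite{seeger}, current pulses~\cite{castaner}, or resonant circuits~\cite{park}. Pulse-width modulation (PWM) has served as a substitute for an analog voltage~\cite{pollock}. Periodic solutions and their stability have been studied for the second-order model that neglects the circuit dynamics~\cite{ai,gutierrez,kadyrov}. It is also known that oscillating inputs can stabilize unstable systems~\cite{meerkov}, including electrostatic ones~\cite{krylov}. For this reason, a limit valid for all waveforms cannot be obtained from a static or averaged force balance.

The main contribution of this paper is such a limit, which to our knowledge is the first for this third-order model. Without saturation, no nonnegative voltage can stabilize a contact-free motion that stays beyond one half of the equivalent gap (Theorem~\ref{th:half}). The proof applies to the nonlinear equations and assumes neither periodicity, small ripple, nor separated time scales. We then show that the constant $1/2$ is optimal, because PWM approaches it in damped devices with fast coils (Theorem~\ref{th:pwm}). With saturation, we obtain a limit in terms of the peak flux (Theorem~\ref{th:satlimit}) and show that, in the same class of devices, strong pulses remove it (Theorem~\ref{th:satpwm}).

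\section{Modeling}

We use the model of~\cite{source} with viscous damping. The air gap $z$ is limited by two stops, $0\le z_1<z_2\le\infty$.

\subsection{Free motion dynamics}

Between the stops, the gap and the magnetic flux $\phi$ satisfy
\begin{align}
 m\ddot z+c\dot z+\ks(z-\zs)&=-\tfrac12\kR\phi^2,\label{eq:mech}\\
 N\dot\phi+\frac{R}{N}\,\phi\,\Rel(z,\phi)&=u,\label{eq:elec}
\end{align}
where the reluctance is
\begin{equation}
 \Rel(z,\phi)=\frac{\Rel_{c0}}{1-|\phi|/\phi_\sat}+\Rel_{g0}+\kR z .
\end{equation}
Here $m$ is the mass, $c$ is the damping coefficient, $\ks$ and $\zs$ are the stiffness and rest position of the spring, $N$ is the number of turns, and $R$ is the resistance of the circuit. All parameters are positive, except that $c$ and $\Rel_{g0}$ may vanish. The \emph{basic model} is the case $\phi_\sat=\infty$.

The voltage $u$ is a prescribed function of time. It is called \emph{unipolar} if it is measurable, locally bounded, and nonnegative. A motion is \emph{free} while $z_1<z<z_2$. A motion that is free on $[0,\infty)$ is \emph{stable} if, under the same voltage, all motions starting sufficiently close to it remain free and as close to it as desired. For motions that keep away from the stops, this is Lyapunov stability.

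The equivalent air gap at rest is
\begin{equation}
 \ell=\zs+(\Rel_{c0}+\Rel_{g0})/\kR .
\end{equation}
The bifurcation position of the basic model~\cite{source} is $\zb=\zs-\ell/3$. The position of interest in this paper is
\begin{equation}
 \zh=\zs-\frac{\ell}{2}=\frac{\zs}{2}-\frac{\Rel_{c0}+\Rel_{g0}}{2\kR}.
\end{equation}

Let $\omega_0=\sqrt{\ks/m}$ and $\phi_\mathrm{n}=\sqrt{2\ks\ell/\kR}$, and define
\begin{gather*}
 d=\frac{\zs-z}{\ell},\quad r=1-d,\quad \psi=\frac{\phi}{\phi_\mathrm{n}},\quad
 w=\frac{Nu}{R\kR\ell\phi_\mathrm{n}},\\
 \gamma=\frac{c}{m\omega_0},\qquad \tau=\frac{N^2\omega_0}{R\kR\ell},\qquad
 \nu=\frac{\Rel_{c0}}{\kR\ell}.
\end{gather*}
From now on, $t$ is measured in units of $1/\omega_0$, $D=\mathrm{d}/\mathrm{d}t$, and a prime denotes the derivative of a function of one variable. Equations \eqref{eq:mech}--\eqref{eq:elec} become
\begin{align}
 Ld&=\psi^2,\qquad L=D^2+\gamma D+1,\label{eq:d}\\
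 \tau\psi'&=w-r\psi-g(\psi),\label{eq:psi}
\end{align}
where $g(\psi)=\nu\psi|\psi|/(\psi_\sat-|\psi|)$ and $\psi_\sat=\phi_\sat/\phi_\mathrm{n}$. In the basic model, $g=0$.

Note that $z\le\zh$ means $d\ge1/2$, and that $r\ge\nu$ during free motion. Solutions can be continued until a stop is reached. Under unipolar voltage, a nonnegative flux remains nonnegative.

\subsection{Dynamics of the deviation between two motions}

Let $(d,\psi)$ and $(\tilde d,\tilde\psi)$ be free motions with nonnegative fluxes under the same voltage. Set $\tilde r=1-\tilde d$ and
\begin{equation*}
 x=\tilde d-d,\quad y=\tilde\psi-\psi,\quad F=\psi^2,\quad P=\tilde\psi^2-\psi^2 .
\end{equation*}
Then $Ld=F$, $Lx=P$, and
\begin{equation}
 \tau y'=-(\tilde r+\bar g)\,y+\psi x,\label{eq:y}
\end{equation}
where $\bar g$ is a locally bounded difference quotient of $g$. Define $\Gamma$ by $\Gamma(\psi^2)=\psi g(\psi)$, and let $\Delta\Gamma=\Gamma(\tilde\psi^2)-\Gamma(\psi^2)$. Multiplying \eqref{eq:psi} by the flux for each motion and subtracting gives
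\begin{equation*}
 \tfrac{\tau}{2}P'=wy-\tilde rP+Fx-\Delta\Gamma .
\end{equation*}
For a constant $\rho>0$, put
\begin{equation}
 \theta=\frac{\tau}{2\rho},\qquad A=(\theta D+1)L .
\end{equation}
Since $\rho Ax=\frac\tau2P'+\rho P$, we obtain the exact identity
\begin{equation}
 \rho Ax-Fx=wy+(\rho-\tilde r)P-\Delta\Gamma .\label{eq:key}
\end{equation}
The voltage appears only in the term $wy$, which is nonnegative when the voltage is unipolar and $y\ge0$.

\section{Analysis under arbitrary unipolar voltage}\label{sec:limit}

Identity \eqref{eq:key} leads to the third-order inequality
\begin{equation}
 \rho Ax\ge Fx\quad\text{almost everywhere.}\label{eq:ineq}
\end{equation}
We first establish two facts about it that serve both models. In the two lemmas, $d$ is a $C^2$ function and $\rho$, $d_*$ are constants such that
\begin{equation}
 F=Ld\ge0,\qquad \tfrac12\le d_*\le d\le1,\qquad 0<\rho\le d_* .\label{eq:hyp}
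\end{equation}
The function $x$ is $C^2$, with $x''$ locally absolutely continuous.

When the mechanism is underdamped, a positive force need not produce a positive displacement, so the usual comparison principle is not available. We replace it with a quadratic functional. Functionals of this kind are classical for third-order linear equations~\cite{gregus,lazer}; the one below uses the motion $d$ itself to complete a square. Let
\begin{gather*}
 \sigma=\min\{\gamma/2,\,1/\theta\},\qquad a=1-\theta\sigma,\qquad b=\gamma-2\sigma,\\
 \kappa=1-\gamma\sigma+\sigma^2,\qquad \eta=\sigma+d'/d .
\end{gather*}
Thus $0\le a\le1$, $b\ge0$, and $ab=0$. With $\xi=e^{\sigma t}x$, define
\begin{equation}
\begin{split}
 G[x]={}&\theta\left(\xi\xi''-\tfrac12\xi'^2+\tfrac12\kappa\xi^2\right)\\
 &+(a+\theta b)\,\xi\xi'-a\eta\xi^2 .
\end{split}\label{eq:G}
\end{equation}

\begin{lemma}\label{lem:G}
Assume \eqref{eq:hyp}. Then $G[x]\le0$ at every zero of $x$ and, almost everywhere,
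\begin{equation}
 G[x]'\ge e^{2\sigma t}\,x\,(Ax-Fx/\rho).\label{eq:Gprime}
\end{equation}
\end{lemma}

\begin{proof}
At a zero of $x$, $G[x]=-\theta\xi'^2/2$. Since $ab=0$,
\begin{align*}
 e^{\sigma t}Ax&=(\theta D+a)(D^2+bD+\kappa)\xi\\
 &=\theta\xi'''+(a+\theta b)\xi''+\theta\kappa\xi'+a\kappa\xi .
\end{align*}
Differentiating \eqref{eq:G} therefore gives
\begin{equation*}
\begin{split}
 G[x]'={}&\xi e^{\sigma t}Ax+\theta b\,\xi'^2+a(\xi'-\eta\xi)^2\\
 &-a(\eta'+\eta^2+\kappa)\,\xi^2 .
\end{split}
\end{equation*}
The equation $Ld=F$ reads $\eta'+\eta^2+b\eta+\kappa=F/d$. Hence $a(\eta'+\eta^2+\kappa)=aF/d\le F/\rho$, and \eqref{eq:Gprime} follows.
\end{proof}

The second fact is a lower bound, obtained by comparing $x$ with a filtered copy of $d$.

\begin{lemma}\label{lem:growth}
Assume \eqref{eq:hyp} and \eqref{eq:ineq} on $[t_1,\infty)$, with $x(t_1)>0$ and $G[x](t_1)>0$. Then there is $\varepsilon>0$ such that, for all $t\ge t_1$,
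\begin{equation}
 x(t)\ge\varepsilon e^{\lambda t},\qquad \lambda=\frac{d_*-\rho}{2\gamma+4+\tau/2}.\label{eq:rate}
\end{equation}
\end{lemma}

\begin{proof}
Note that $0\le\lambda\le1$. Let $j$ solve $j'+j=d$ with $j(t_1)=d(t_1)$. Then $1/2\le j\le1$ and $|j'|\le1/2$. Set
\begin{equation*}
 h=d-2\lambda j-2\lambda(\gamma+1).
\end{equation*}
Write $L(e^{\lambda t}h)=e^{\lambda t}L_\lambda h$, where $L_\lambda=D^2+(\gamma+2\lambda)D+\Lambda$ and $\Lambda=1+\gamma\lambda+\lambda^2\ge1$. Using $j''=d'-j'$,
\begin{align*}
 L_\lambda d&=F+2\lambda d'+\lambda(\gamma+\lambda)d,\\
 L_\lambda j&=d'+(\gamma+2\lambda-1)j'+\Lambda j .
\end{align*}
The terms in $d'$ cancel in $L_\lambda h$. As $|\gamma+2\lambda-1|\le\gamma+1$,
\begin{equation*}
 L_\lambda h\le F+2\lambda(\gamma+1)-2\lambda(\gamma+1)\Lambda\le F .
\end{equation*}
Moreover, the choice of $\lambda$ gives
\begin{equation*}
 h\ge d_*-\lambda(2\gamma+4)=\rho\,(1+\theta\lambda).
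\end{equation*}
Let $p$ solve $\theta p'+(1+\theta\lambda)p=h$ with $p(t_1)=\rho$, so that $p\ge\rho$. The function $\underline{x}=e^{\lambda t}p$ satisfies $(\theta D+1)\underline{x}=e^{\lambda t}h$, and thus
\begin{equation*}
 \rho A\underline{x}=\rho\,e^{\lambda t}L_\lambda h\le\rho\,e^{\lambda t}F\le F\underline{x}.
\end{equation*}

Consequently, $\hat x=x-(\varepsilon/\rho)\underline{x}$ satisfies \eqref{eq:ineq} for every $\varepsilon>0$. If $\varepsilon$ is small, both $\hat x$ and $G[\hat x]$ are positive at $t_1$. By \eqref{eq:Gprime}, $G[\hat x]$ does not decrease while $\hat x\ge0$. It would then be positive at a first zero of $\hat x$, contrary to Lemma~\ref{lem:G}. Hence $\hat x>0$ on $[t_1,\infty)$, which gives \eqref{eq:rate}.
\end{proof}

\subsection{Basic model}

The main result states that, beyond $\zh$, any excess of flux closes the device.

\begin{theorem}\label{th:half}
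Consider the basic model under any unipolar voltage. Suppose that a motion with $\phi(0)\ge0$ is free and satisfies $z\le\zh$ for all $t\ge0$. Then every motion with the same initial position and velocity and a larger initial flux reaches the stop $z_1$ in finite time.
\end{theorem}

\begin{proof}
Denote the second motion with tildes. Conditions \eqref{eq:hyp} hold with $\rho=d_*=1/2$.

\emph{Step 1: The motions remain ordered.} We have $x(0)=x'(0)=0$ and $x''(0)=P(0)>0$. Let $(0,t_2)$ be the maximal interval on which the second motion is free and $x>0$. On this interval, \eqref{eq:y} gives $y>0$, and so $P>0$. Also, $\rho-\tilde r=\rho-r+x\ge x$. By \eqref{eq:key},
\begin{equation}
 \rho Ax-Fx\ge xP>0 .\label{eq:strict}
\end{equation}
Since $G[x](0)=0$, Lemma~\ref{lem:G} shows that $G[x]$ is positive and increasing on $(0,t_2)$. If $t_2$ is finite, then $G[x](t_2)>0$, and hence $x(t_2)>0$. In that case the second motion has reached a stop, which must be $z_1$ because $\tilde z<z<z_2$.

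\emph{Step 2: The time $t_2$ is finite.} Suppose that $t_2=\infty$ and fix $t_1>0$. Lemma~\ref{lem:growth}, with $\lambda=0$, gives $x\ge\varepsilon>0$ on $[t_1,\infty)$. Thus $\tilde r\le1/2-\varepsilon$ there. By \eqref{eq:key}, inequality \eqref{eq:ineq} then holds on $[t_1,\infty)$ for every $\rho\in[1/2-\varepsilon,1/2]$. The number $G[x](t_1)$ depends continuously on $\rho$, so it is still positive for some $\rho<1/2$ in this range. A second application of Lemma~\ref{lem:growth}, now with $\lambda>0$, shows that $x$ is unbounded. This contradicts $x=\tilde d-d\le1/2$.
\end{proof}

\begin{corollary}\label{cor:null}
Consider the basic model under any unipolar voltage. Every motion that is free on $[0,\infty)$ and satisfies $z\le\zh$ for all large $t$ is unstable. The initial states $(z,\dot z,\phi)$ of all such motions form a set of Lebesgue measure zero.
\end{corollary}

\begin{proof}
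The flux of such a motion is eventually nonnegative. Otherwise $\psi<0$ for all $t$, and \eqref{eq:psi} gives $\tau F'\le-2\nu F$, so that $F$ is integrable. Integrating \eqref{eq:d}, with $1/2\le d\le1$ for large $t$, would then give $d'\to-\infty$, which is impossible.

Hence, at some integer time $n$, the state belongs to the Borel set $E_n$ of states with $\phi\ge0$ whose motion is free and satisfies $z\le\zh$ on $[n,\infty)$. By Theorem~\ref{th:half}, each point of $E_n$ is a limit of states whose motion reaches $z_1$. The theorem also shows that each line parallel to the $\phi$-axis meets $E_n$ at most once, so $E_n$ is null by Fubini's theorem. On the open set of initial states whose motion is free on $[0,n]$, the flow up to time $n$ is a diffeomorphism onto an open set. Both properties therefore carry back to $t=0$, and it remains to take the union over $n$.
\end{proof}

\subsection{Model with magnetic saturation}

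Saturation adds the term $-\Delta\Gamma$ to \eqref{eq:key}. At the flux $\phi=\beta\phi_\sat$, with $0\le\beta<1$, a direct computation gives
\begin{equation}
 \Gamma'(\beta^2\psi_\sat^2)=\nu\left(\frac{1-\beta/2}{(1-\beta)^2}-1\right),\label{eq:Gamma}
\end{equation}
which is nonnegative and increasing in $\beta$. The limit is thus displaced by an amount that depends on the peak flux.

\begin{theorem}\label{th:satlimit}
Consider the model with saturation under any unipolar voltage. A motion that is free on $[0,\infty)$, with $0\le\phi\le\beta\phi_\sat$ for some $\beta<1$, is unstable if
\begin{equation}
 \sup_{t\ge0}z<\frac{\zs}{2}-\frac{1}{2\kR}\left(\Rel_{g0}+\Rel_{c0}\,\frac{1-\beta/2}{(1-\beta)^2}\right).\label{eq:satlimit}
\end{equation}
\end{theorem}

\begin{proof}
Let $d_*=\inf d$. By \eqref{eq:Gamma}, condition \eqref{eq:satlimit} is equivalent to $1-d_*+\Gamma'(\beta^2\psi_\sat^2)<d_*$. Choose $\beta_1\in(\beta,1)$ such that
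\begin{equation*}
 \rho=1-d_*+\Gamma'(\beta_1^2\psi_\sat^2)<d_* .
\end{equation*}
Then \eqref{eq:hyp} holds. If the motion were stable, a small increase of the initial flux would give a second motion that is free and satisfies $\tilde\psi\le\beta_1\psi_\sat$ for all $t$. While $P>0$, we have $\Delta\Gamma\le\Gamma'(\beta_1^2\psi_\sat^2)P$. Since $\tilde r\le1-d_*-x$, identity \eqref{eq:key} again yields \eqref{eq:strict}. Step~1 of the proof of Theorem~\ref{th:half} then shows that $x$ and $G[x]$ are positive for all $t>0$. Lemma~\ref{lem:growth} applies with $\lambda>0$, so $x$ is unbounded, a contradiction.
\end{proof}

\subsection{Discussion}

The value $1/2$ has a physical interpretation. The term $wy$ is proportional to the extra power that the source feeds into the balance for $\psi^2$ when the flux is perturbed. With a unipolar source it reinforces the perturbation, so the most favorable case is that it vanishes. In that case the coil behaves as if the product $w\psi$ were prescribed. The equilibria of the basic model then satisfy $d(1-d)=w\psi$, with a fold at $d=1/2$. At prescribed voltage they satisfy $d(1-d)^2=w^2$, with a fold at $d=1/3$. Theorem~\ref{th:half} shows that inertia, resonance, and irregular waveforms cannot improve on the first of these values.

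The theorem does not forbid a stable motion from crossing $\zh$. By Corollary~\ref{cor:null}, however, such a motion must return to $z>\zh$ at arbitrarily late times.

\section{Analysis under pulsed voltage}\label{sec:pwm}

We now construct stabilizing voltages. Let $W(s)$ be the $T$-periodic function equal to $U>0$ on $[0,\delta)$ and to zero on $[\delta,T)$, with $0<\delta<T$, and apply
\begin{equation}
 w(t)=W(t/\tau).\label{eq:pwm}
\end{equation}
The switching period is thus tied to the electrical time constant. We say that a position $z_0\in(z_1,z_2)$ can be \emph{held by PWM} if there are $U$, $\delta$, and $T$ such that, for all sufficiently small $\tau$, the input \eqref{eq:pwm} produces a locally exponentially stable periodic free motion with $\sup_t|z-z_0|=O(\tau)$. The values of $d$ and $r$ at $z_0$ are denoted by $d_0$ and $r_0$.

Since $\tau$ is proportional to $1/R$, it can be reduced with a series resistor, which changes neither $\zb$ nor $\zh$. The supply voltage and the switching frequency then scale with $R$.

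For a frozen position $d<1$, the flux obeys
\begin{equation}
 \frac{\mathrm{d}\Psi}{\mathrm{d}s}=W(s)-(1-d)\Psi-g(\Psi).\label{eq:frozen}
\end{equation}
Its period map sends the interval between zero and the steady flux for $W=U$ into itself, and has derivative in $(0,1)$. Hence there is a unique periodic solution $\Psi(s;d)$, which is positive and smooth in $d$. The corresponding mean force is
\begin{equation}
 \Phi(d)=\frac1T\int_0^T\Psi(s;d)^2\,\mathrm{d}s .
\end{equation}
The following criterion is a standard consequence of averaging (see, e.g.,~\cite{sanders}). A proof is included for completeness.

\begin{lemma}\label{lem:avg}
Let $c>0$ and $z_0\in(z_1,z_2)$. If $\Phi(d_0)=d_0$ and $\Phi'(d_0)<1$, then $z_0$ can be held by PWM.
\end{lemma}

\begin{proof}
Let $v=d'$ and $X=(d,v)$. In the time $s=t/\tau$, we have $\mathrm{d}X/\mathrm{d}s=\tau\,(v,\,\psi^2-\gamma v-d)$, and $\psi$ satisfies \eqref{eq:frozen}. The period map therefore has the form
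\begin{equation*}
 (X,\psi)\mapsto\big(X+\tau M(X,\psi,\tau),\;S(X,\psi,\tau)\big),
\end{equation*}
with $M$ and $S$ smooth, including at $\tau=0$. For $\tau=0$, the equation $S=\psi$ is solved by $\psi=\Psi(0;d)$, where $\mu=S_\psi\in(0,1)$. Along this solution, $M=T\,(v,\,\Phi(d)-\gamma v-d)$. This vanishes at $X=(d_0,0)$, with Jacobian
\begin{equation*}
 B=M_X+\frac{M_\psi S_X}{1-\mu}
 =T\begin{bmatrix}0&1\\ \Phi'(d_0)-1&-\gamma\end{bmatrix}.
\end{equation*}
The eigenvalues $\zeta_1,\zeta_2$ of $B$ have negative real parts. The implicit function theorem, applied to $M=0$ and $S=\psi$, gives a fixed point within $O(\tau)$ of $(d_0,0,\Psi(0;d_0))$. The corresponding periodic motion has $d=d_0+O(\tau)$.

Let $J$ be the Jacobian of the period map at this point. As $\tau\to0$, locally uniformly in $\zeta\in\mathbb{C}$,
\begin{equation*}
 \tau^{-2}\det\big(J-(1+\tau\zeta)I\big)\to(\mu-1)\det(B-\zeta I).
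\end{equation*}
Two eigenvalues of $J$ are thus $1+\tau\zeta_{1,2}+o(\tau)$, and the third tends to $\mu$. All three lie inside the unit circle for small $\tau>0$.
\end{proof}

\subsection{Basic model}

The discussion in Section~\ref{sec:limit} suggests short, well separated pulses, so that the flux perturbation has died out whenever the voltage is on.

\begin{theorem}\label{th:pwm}
In the basic model with $c>0$, every $z_0\in(z_1,z_2)$ with $\zh<z_0<\zs$ can be held by PWM. In particular, the fraction $1/2$ in Theorem~\ref{th:half} cannot be reduced.
\end{theorem}

\begin{proof}
With $g=0$, the periodic solution of \eqref{eq:frozen} is
\begin{equation*}
 \Psi(s;d)=\frac{U}{1-e^{-rT}}\int_0^\delta e^{-r[s-s_1]}\,\mathrm{d}s_1,
\end{equation*}
where $[\,\cdot\,]$ denotes reduction modulo $T$ to $[0,T)$. Hence $\Phi(d)=(U\delta)^2H_\delta(r)$, with $H_\delta$ independent of $U$. By dominated convergence, as $\delta\to0$, $H_\delta$ and $H_\delta'$ converge to $H_0$ and $H_0'$, where
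\begin{equation*}
 H_0(r)=\frac1T\int_0^T\frac{e^{-2rs}\,\mathrm{d}s}{(1-e^{-rT})^2}=\frac{\coth(rT/2)}{2rT}.
\end{equation*}
For each $\delta$ and $T$, choose $U$ so that $\Phi(d_0)=d_0$. Then $\Phi'(d_0)=-d_0H_\delta'(r_0)/H_\delta(r_0)$, and
\begin{equation}
 \lim_{\delta\to0}\Phi'(d_0)=\frac{d_0}{r_0}\left(1+\frac{r_0T}{\sinh(r_0T)}\right).\label{eq:slope}
\end{equation}
By hypothesis, $0<d_0<r_0$. The right-hand side is therefore less than one for large $T$. Fix such a $T$, take $\delta$ small enough, and apply Lemma~\ref{lem:avg}.
\end{proof}

\subsection{Model with magnetic saturation}

In a saturated core, the flux hardly depends on the gap. Long pulses then produce a force that is almost independent of the position, and the duty cycle sets its mean value.

\begin{theorem}\label{th:satpwm}
Consider the model with saturation and $c>0$. Every $z_0\in(z_1,z_2)$ with $z_0<\zs$ whose holding flux $\phi_\mathrm{e}=\sqrt{2\ks(\zs-z_0)/\kR}$ is less than $\phi_\sat$ can be held by PWM. The pulse voltage may be taken as $(R/N)\,\beta\phi_\sat\,\Rel(z_0,\beta\phi_\sat)$ for any $\beta\in(\phi_\mathrm{e}/\phi_\sat,1)$ such that
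\begin{equation}
 z_0>\frac23\,\zs-\frac{1}{3\kR}\left(\Rel_{g0}+\frac{\Rel_{c0}}{(1-\beta)^2}\right).\label{eq:satpwm}
\end{equation}
\end{theorem}

\begin{proof}
Condition \eqref{eq:satpwm} holds for all $\beta$ close enough to one. Put $\psi_U=\beta\psi_\sat$, $U=r_0\psi_U+g(\psi_U)$, and $K=r_0+g'(\psi_U)$. Since $g'(\psi_U)=\nu\left((1-\beta)^{-2}-1\right)$, the hypotheses read
\begin{equation*}
 0<d_0<\psi_U^2,\qquad K>2d_0 .
\end{equation*}
At $d=d_0$ we have $0\le\Psi\le\psi_U$. The derivative $Y=\partial\Psi/\partial d$ is the periodic solution of
\begin{equation*}
 \frac{\mathrm{d}Y}{\mathrm{d}s}=\Psi-\big(r_0+g'(\Psi)\big)Y,
\end{equation*}
so $0\le Y\le\psi_U/r_0$.

Because $g$ is increasing, $\Psi\le\psi_Ue^{-r_0(s-\delta)}$ on $[\delta,T]$ and $|\Psi-\psi_U|\le\psi_Ue^{-r_0s}$ on $[0,\delta]$. On the latter interval, $Z=Y-\psi_U/K$ satisfies
\begin{equation*}
 \frac{\mathrm{d}Z}{\mathrm{d}s}=-KZ+(\Psi-\psi_U)+\big(g'(\psi_U)-g'(\Psi)\big)Y .
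\end{equation*}
As $K\ge r_0$ and $g'$ is Lipschitz on $[0,\psi_U]$, it follows that $|Z|\le C(1+s)e^{-r_0s}$, with $C$ independent of $\delta$ and $T$. Averaging $\Psi^2$ and $2\Psi Y$ gives, uniformly in $\delta$ as $T\to\infty$,
\begin{align*}
 \Phi(d_0)&=(\delta/T)\,\psi_U^2+O(1/T),\\
 \Phi'(d_0)&=2(\delta/T)\,\psi_U^2/K+O(1/T).
\end{align*}
When $\delta$ goes from $0$ to $T$, $\Phi(d_0)$ goes continuously from $0$ to $\psi_U^2$. We can thus choose $\delta\in(0,T)$ with $\Phi(d_0)=d_0$. For this choice, $\Phi'(d_0)=2d_0/K+O(1/T)$, which is less than one for large $T$. Lemma~\ref{lem:avg} completes the proof.
\end{proof}

\subsection{Discussion}

The results are summarized in Table~\ref{tab:summary}. Expression \eqref{eq:slope} explains the role of the switching frequency. Its right-hand side is less than one exactly when
\begin{equation}
 d_0<\left(2+\frac{r_0T}{\sinh(r_0T)}\right)^{-1},
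\end{equation}
where $r_0T$ is the period divided by the electrical time constant at $z_0$. This bound increases from $1/3$ to $1/2$ with the period. Switching so fast that the current is smooth therefore gains almost nothing; the flux must be allowed to decay between pulses.

\begin{table}[t]
\renewcommand{\arraystretch}{1.3}
\caption{Open-loop travel limits. The last two rows are approached with $c>0$ and $\tau$ sufficiently small. Numerical values use the parameters in Table~I of~\cite{source}, with $z_1=0$ and $\zs=15$~mm.}
\label{tab:summary}
\centering
\begin{tabular}{llcc}
\toprule
Model & Voltage & Limit & Smallest gap\\
\midrule
Basic & Constant~\cite{source} & $\zs-z=\ell/3$ & $9.75$ mm\\
Basic & Unipolar & $\zs-z=\ell/2$ & $7.125$ mm\\
Saturation & Unipolar & Stop, or $\phi_\mathrm{e}=\phi_\sat$ & $0$ mm\\
\bottomrule
\end{tabular}
\end{table}

For switching devices, the most common case identified in~\cite{source} is $z_1<z_2<\zb$, in which the only stable equilibria are at the stops. In the basic model, this case now splits in two. If $z_2\le\zh$, no unipolar waveform can make the armature hover stably, and almost every initial state leads to contact with a stop. If $z_2>\zh$, $c>0$, and the coil is fast enough, a stable contact-free motion exists under PWM.

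Saturation changes this picture at moderate flux levels. For the parameters used in Table~\ref{tab:summary}, the value $\beta=0.85$ makes the right-hand side of \eqref{eq:satpwm} negative, while $\phi_\mathrm{e}<0.46\,\phi_\sat$ for all $z_0\in[0,\zs)$. This value of $\beta$ is thus admissible throughout the stroke.

Finally, the sign condition in Theorem~\ref{th:half} is essential. In the basic model, the proof of Lemma~\ref{lem:avg} applies unchanged to $W=U\cos\Omega s$, for which $\Phi=U^2/(2r^2+2\Omega^2)$. If $\Phi(d_0)=d_0$, then $\Phi'(d_0)=2d_0r_0/(r_0^2+\Omega^2)$, which is less than one at every position when $\Omega\ge1$. This is the familiar fact that a fast alternating voltage imposes the flux, in analogy with charge control~\cite{seeger}.

\section{Conclusions}

We have determined the open-loop travel limit of the unsaturated reluctance actuator under unipolar voltage. With a linear spring and viscous damping, no waveform stabilizes a free motion that stays beyond one half of the equivalent gap, and PWM approaches this value in damped devices with fast coils. With saturation, the limit depends on the peak flux, and sufficiently strong pulses remove it in such devices.

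The results are theoretical and have not been tested on a real device. The stabilization theorems are asymptotic in the electrical time constant, and the best range for a given time constant or a given supply voltage remains to be found. Nonlinear friction, eddy currents, flux fringing, and the negative voltage produced by a real freewheeling diode lie outside the model and could displace the limit.

\begin{thebibliography}{99}

\bibitem{source} E. Ramirez-Laboreo, C. Sagues, E. Moya-Lasheras, and E. Serrano-Seco, ``On the stability of electromechanical switching devices,'' arXiv:2207.12993.

\bibitem{model} E. Ramirez-Laboreo, C. Sagues, and S. Llorente, ``A new model of electromechanical relays for predicting the motion and electromagnetic dynamics,'' \emph{IEEE Trans. Ind. Appl.}, vol.~52, 2016.

\bibitem{nathanson} H. C. Nathanson, W. E. Newell, R. A. Wickstrom, and J. R. Davis, ``The resonant gate transistor,'' \emph{IEEE Trans. Electron Devices}, vol.~14, pp.~117--133, 1967.

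\bibitem{zhu} G. Zhu, J. L\'evine, and L. Praly, ``On the differential flatness and control of electrostatically actuated MEMS,'' in \emph{Proc. Amer. Control Conf.}, 2005.

\bibitem{seeger} J. I. Seeger and B. E. Boser, ``Charge control of parallel-plate, electrostatic actuators and the tip-in instability,'' \emph{J. Microelectromech. Syst.}, vol.~12, 2003.

\bibitem{castaner} L. Casta\~ner, J. Pons, R. Nadal-Guardia, and A. Rodr\'iguez, ``Analysis of the extended operation range of electrostatic actuators by current-pulse drive,'' \emph{Sens. Actuators A}, vol.~90, 2001.

\bibitem{park} S. Park, ``Low voltage electrostatic actuation and displacement measurement through resonant drive circuit,'' Ph.D. dissertation, Univ. Waterloo, 2011.

\bibitem{pollock} C. Pollock, L. Barrett, P. G. del Corro, A. Stange, T. G. Bifano, and D. J. Bishop, ``PWM as a low cost method for the analog control of MEMS devices,'' \emph{J. Microelectromech. Syst.}, vol.~28, 2019.

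\bibitem{ai} S. Ai and J. A. Pelesko, ``Dynamics of a canonical electrostatic MEMS/NEMS system,'' \emph{J. Dyn. Differ. Equ.}, vol.~20, pp.~609--641, 2008.

\bibitem{gutierrez} A. Guti\'errez and P. J. Torres, ``Nonautonomous saddle-node bifurcation in a canonical electrostatic MEMS,'' \emph{Int. J. Bifurcation Chaos}, vol.~23, Art. no.~1350088, 2013.

\bibitem{kadyrov} S. Kadyrov, A. Kashkynbayev, P. Skrzypacz, K. Kaloudis, and A. Bountis, ``Periodic solutions and the avoidance of pull-in instability in non-autonomous micro-electro-mechanical systems,'' arXiv:2010.04475.

\bibitem{meerkov} S. M. Meerkov, ``Principle of vibrational control: Theory and applications,'' \emph{IEEE Trans. Autom. Control}, vol.~25, 1980.

\bibitem{krylov} S. Krylov, I. Harari, and Y. Cohen, ``Stabilization of electrostatically actuated microstructures using parametric excitation,'' \emph{J. Micromech. Microeng.}, vol.~15, 2005.

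\bibitem{gregus} M. Gregu\v{s}, ``\"Uber einige Eigenschaften der L\"osungen der Differentialgleichung $y'''+2Ay'+(A'+b)y=0$, $A\le0$,'' \emph{Czechoslovak Math. J.}, vol.~11, pp.~106--114, 1961.

\bibitem{lazer} A. C. Lazer, ``The behavior of solutions of the differential equation $y'''+p(x)y'+q(x)y=0$,'' \emph{Pacific J. Math.}, vol.~17, no.~3, 1966.

\bibitem{sanders} J. A. Sanders, F. Verhulst, and J. Murdock, \emph{Averaging Methods in Nonlinear Dynamical Systems}, 2nd~ed. New York, NY, USA: Springer, 2007.

\end{thebibliography}

\end{document}
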